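\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\NI}{\mathrel{|\!\!\sim}}

\title{Lower Bounds for Lehmann's Nonmonotonic Operations\\
on Languages without Connectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann characterized by five properties the consequence operations that
are defined by a natural class of choice functions, and stated that these
operations are closed under intersection. This closure fails on a
language of three atoms, and it cannot be repaired by a simple change of
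postulates. On finite languages, recognizing an intersection of such
operations from its full table is NP-complete, and no finite set of
first-order postulates characterizes these intersections. Deciding
whether a rule holds in every such operation that satisfies given rules,
on a given finite set of atoms, is coNEXPTIME-complete. On a countable set
of atoms there is a decidable set of rules, each with finitely many
premises, that entails a certain rule iff the continuum hypothesis fails.
These results persist if Rational Monotonicity and Weak Compactness are
required. It is essential that the language be specified: for a finite set
of rules that leaves enough atoms unused, entailment is decidable in
polynomial time.
\end{abstract}

\section{Introduction}

A list of postulates for consequence operations is also a way of drawing
conclusions. One accepts a few rules of the form ``from $A$ infer $q$'',
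and asks what other rules the postulates then force one to accept. This
paper studies that question for the five postulates that
Lehmann~\cite{Leh} proposed as a nonmonotonic counterpart of Tarski's. A
distinctive feature of his postulates is that they presuppose neither
connectives nor an underlying monotonic logic, so they apply to a bare set
of atoms.

One would expect reasoning about bare atoms to be easy, and two statements
of~\cite{Leh} support this expectation. One is that the family of
operations is closed under intersection, so that any set of rules has a
least model. The other is that every operation of the family on finitely
many atoms extends conservatively to propositional calculus, where the
question becomes one of preferential entailment between Horn rules.

Both statements turn out to have small counterexamples. Our purpose is to
measure what is lost with them. Entailment over a given finite set of
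atoms is coNEXPTIME-complete, although preferential entailment, with all
the classical connectives, is in coNP. The closure of the family under
intersection has no first-order axiomatization by finitely many
postulates. Over countably many atoms, entailment from a decidable set of
rules may depend on the size of the continuum. All three facts come from
one construction.

\section{The monotonic case}
\label{sec:mon}

A \emph{language} is a non-empty set $\cL$, whose elements we call
\emph{atoms}. An \emph{operation} on $\cL$ is a function
$\cC:2^{\cL}\to 2^{\cL}$. We write $\cC(A,B)$ for $\cC(A\cup B)$ and omit
braces where convenient. Intersections of operations are taken pointwise.
The \emph{interval} $[A,B]$ is the family of all $D$ with
$A\subseteq D\subseteq B$.

\begin{definition}
A \emph{rule} is an expression $A\NI q$, where $A\subseteq\cL$ is finite
and $q\in\cL$. An operation $\cC$ \emph{satisfies} it iff $q\in\cC(A)$. We
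write $A\NI B$ for the set of rules $A\NI q$, $q\in B$. If $\cF$ is a
family of operations, a set $K$ of rules \emph{$\cF$-entails} a rule
$\rho$ \emph{over $\cL$} iff every operation of $\cF$ on $\cL$ that
satisfies all of $K$ satisfies $\rho$.
\end{definition}

Let $\cF$ be the family of Tarski's operations, those that satisfy
Inclusion, Idempotence and Monotonicity. It is closed under intersection,
and its least member satisfying $K$ sends $A$ to the closure of $A$ under
the rules of $K$. For finite $K$, entailment is therefore decidable in
polynomial time. For any $K$, an entailed rule has a finite derivation.
Atoms that occur neither in $K$ nor in $\rho$ are irrelevant. These are the
facts against which the nonmonotonic case will be measured.

\section{Plan of this work}

Section~\ref{sec:coh} recalls the five properties and describes a way of
building operations that have them. Section~\ref{sec:examples} contains the
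two small counterexamples. Section~\ref{sec:constr} is the heart of the
paper: it translates a colouring problem on the strings of $n$ bits, or on
infinite strings, into a question of entailment. The lower bounds are drawn
from this translation in Section~\ref{sec:lower}. Section~\ref{sec:unused}
shows that entailment becomes easy when many atoms are unused.
Section~\ref{sec:previous} discusses earlier work and the sources of the
ideas used, and Section~\ref{sec:conc} concludes.

\section{Coherent operations}
\label{sec:coh}

We call an operation \emph{coherent} iff it has the five properties
of~\cite{Leh}: for all $A,B,D\subseteq\cL$,
\[
\begin{array}{ll}
\textbf{Inclusion} & A\subseteq\cC(A),\\[2pt]
\textbf{Idempotence} & \cC(\cC(A))=\cC(A),\\[2pt]
\textbf{Cautious Monotonicity} &
 A\subseteq B\subseteq\cC(A)\Rightarrow\cC(A)\subseteq\cC(B),\\[2pt]
\textbf{Conditional Monotonicity} & \cC(A,B)\subseteq\cC(\cC(A),B),\\[2pt]
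\textbf{Threshold Monotonicity} &
 \cC(A)\subseteq B\subseteq D\Rightarrow\cC(B)\subseteq\cC(D).
\end{array}
\]
By Theorem~4 of~\cite{Leh}, these are the operations defined by
definability-preserving choice functions that satisfy Contraction,
Coherence and Local Monotonicity. We shall not need this semantics. Two
further properties considered there are
\[
\begin{array}{ll}
\textbf{Rational Monotonicity} &
 \cC(\cC(A),B)\neq\cL\Rightarrow\cC(A)\subseteq\cC(A,B),\\[2pt]
\textbf{Weak Compactness} &
 \cC(A)=\cL\Rightarrow\cC(B)=\cL\text{ for some finite }B\subseteq A.
\end{array}
\]
A \emph{theory} is a set $T=\cC(T)$, and $A$ is \emph{consistent} iff
$\cC(A)\neq\cL$. An operation is \emph{cumulative} iff it satisfies
Inclusion and
\[
\textbf{Cumulativity}\qquad
A\subseteq B\subseteq\cC(A)\Rightarrow\cC(B)=\cC(A).
\]
This is equivalent to the first three of the five properties
\cite{Mak}, \cite[Lemma 1]{LehQ}. The following facts are also standard.

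\begin{lemma}
\label{le:rec}
Let $\cC$ be cumulative. If $A\subseteq\cC(B)$ and $B\subseteq\cC(A)$, then
$\cC(A)=\cC(B)$. Every subset of a consistent set is consistent.
\end{lemma}

\begin{proof}
In the first claim both sides equal $\cC(A,B)$. For the second, if
$A\subseteq B$ and $\cC(A)=\cL$, then Cumulativity gives $\cC(B)=\cL$.
\end{proof}

The last two of the five properties will be used in the following form.

\begin{lemma}
\label{le:conf}
An operation is coherent iff it is cumulative and satisfies, for every
theory $T$,
\[
\textbf{\upshape Confinement}\qquad
A\subseteq B\subseteq T,\ \ \cC(A)\subseteq T\ \Rightarrow\
\cC(B)\subseteq T.
\]
\end{lemma}

\begin{proof}
Let $\cC$ be coherent and assume the premises of Confinement. By
Conditional and then Threshold Monotonicity,
\[
\cC(B)=\cC(A,B)\subseteq\cC(\cC(A),B)\subseteq\cC(T)=T.
\]
Conversely, Confinement for $A\subseteq A\cup B\subseteq T=\cC(\cC(A),B)$
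gives Conditional Monotonicity. If $\cC(A)\subseteq B\subseteq D$,
Confinement for $A\subseteq B\subseteq T=\cC(D)$ gives
$\cC(B)\subseteq\cC(D)$.
\end{proof}

The coherent operations we construct will all be of a special kind.

\begin{definition}
A cumulative operation is \emph{decisive} iff its consistent theories form
an antichain under inclusion.
\end{definition}

\begin{lemma}
\label{le:dec}
A decisive operation is coherent and satisfies Rational Monotonicity.
\end{lemma}

\begin{proof}
Confinement is trivial if $T=\cL$. Otherwise $\cC(A)\subseteq T$ implies
$\cC(A)=T$, and Cumulativity applies. If $\cC(\cC(A),B)\neq\cL$, this
consistent theory includes $\cC(A)$ and hence equals it. Then
$B\subseteq\cC(A)$ and $\cC(A,B)=\cC(A)$.
\end{proof}

Here is a way to build decisive operations. Let $P$ be a set and $\Gamma$ a
disjoint set of at least two \emph{labels}. Give each label $x$ a
\emph{list} $\cM_x$, by which we mean a well-ordered, possibly empty,
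antichain of subsets of $P$. For $B\subseteq P$, let $m_x(B)$ be the first
member of $\cM_x$ that includes $B$, if there is one. A function
$\lambda:2^P\to\Gamma$ is \emph{admissible} iff, whenever $\lambda(B)=x$,
the set $m_x(B)$ exists and $\lambda$ has value $x$ throughout
$[B,m_x(B)]$.

\begin{lemma}
\label{le:lists}
Let $\lambda$ be admissible and $\cL=P\cup\Gamma$. For $B\subseteq P$ and
$x\in\Gamma$ put
\[
\cC(B,x)=m_x(B)\cup\{x\}\ \text{ if $m_x(B)$ exists},\qquad
\cC(B)=\cC(B,\lambda(B)),
\]
and put $\cC(A)=\cL$ in all other cases. Then $\cC$ is decisive.
\end{lemma}

\begin{proof}
Inclusion is clear. Let $A\subseteq D\subseteq\cC(A)$. If $\cC(A)=\cL$,
then $A$ contains two labels, or a label $x$ such that $m_x(A\cap P)$ does
not exist. The same is then true of $D$. Otherwise $\cC(A)=M\cup\{x\}$,
where $M=m_x(A\cap P)$, and clearly $M=m_x(D\cap P)$. If $x\in D$, then
$\cC(D)=M\cup\{x\}$. If $x\notin D$, then $A$ and $D$ are subsets of $P$,
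and $\lambda(D)=\lambda(A)=x$ by admissibility, with the same conclusion.
Finally, the consistent theories are the sets $M\cup\{x\}$ with
$M\in\cM_x$, and they form an antichain.
\end{proof}

\section{Two small examples}
\label{sec:examples}

Section~8.1 of~\cite{Leh} states that an intersection of coherent
operations is coherent. The argument forms the union of several choice
functions. A union of definable sets need not be definable, however, and
the statement fails.

\begin{example}
Let $\cL=\{p,q,q'\}$. Let $\cC_1(A)$ be the first of $\{p,q\}$, $\{p,q'\}$,
$\cL$ that includes $A$. Let $\cC_2(\emptyset)=\emptyset$ and
$\cC_2(A)=\cL$ for $A\neq\emptyset$. Both operations are decisive. Their
intersection $\cC$ has $\cC(\emptyset)=\emptyset$, $\cC(p)=\{p,q\}$ and
$\cC(p,q')=\{p,q'\}$. It violates Threshold Monotonicity.
\end{example}

Theorem~7 of~\cite{Leh} states that a coherent operation $\cC$ on a finite
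set $P$ has a coherent extension $\cC'$ to the propositional formulas over
$P$, with $\cC(A)=P\cap\cC'(A)$ for $A\subseteq P$, that obeys the
introduction and elimination rules of the connectives. Among these are, for
all formulas $\varphi,\psi$,
\[
\begin{array}{ll}
\varphi\in\cC'(A)\Rightarrow\varphi\vee\psi,\ \psi\vee\varphi\in\cC'(A),
\quad &
\cC'(A,\varphi)\cap\cC'(A,\psi)\subseteq\cC'(A,\varphi\vee\psi),\\[2pt]
\psi\in\cC'(A,\varphi)\Rightarrow\varphi\to\psi\in\cC'(A), &
\psi\in\cC'(A,\varphi,\varphi\to\psi).
\end{array}
\]
Its proof takes every set of models to be definable by atoms. Since that
theorem would contradict our lower bound, we give a direct counterexample.

\begin{example}
\label{ex:loop}
Let $P=\{p_0,p_1,p_2,x\}$, with indices modulo~3. Put
$\cC(\emptyset)=\cC(x)=\{x\}$,
$\cC(p_i)=\cC(p_i,p_{i+1})=\{p_i,p_{i+1}\}$, and $\cC(A)=P$ otherwise. This
operation is decisive. Suppose that $\cC'$ is an extension as above, and
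let $d=p_0\vee(p_1\vee p_2)$ and $T=\cC'(d)$. Since $d\in\cC'(p_i)$, we
have $p_{i+1}\in\cC'(p_i)=\cC'(d,p_i)$, and so $p_i\to p_{i+1}\in T$.
Theories are closed under modus ponens, so each $\cC'(T,p_i)$ contains
$p_0,p_1,p_2$. Hence so does $\cC'(T,d)=T$. By Lemma~\ref{le:rec},
$\cC'(p_0)=T$. But $p_2\notin\cC(p_0)$, a contradiction.
\end{example}

The representation theorem of~\cite{Leh} is not affected by these examples.

\section{From colourings to rules}
\label{sec:constr}

\subsection{Forcing a choice}
\label{subsec:force}

A rule has a single atom as its conclusion. We show first that rules can
nevertheless force a coherent operation to make a choice at every subset of
a set $Q$, and can restrict the options available at each subset.

Let $\Gamma$ be a set of labels, disjoint from $Q$, with a distinguished
element $z$. Suppose that each label $x$ comes with a finite set
$R_x\subseteq Q$, which it \emph{requires}, and a family $\cN_x$ of finite
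subsets of $Q$, which it \emph{forbids}. To forbid an atom is to forbid its
singleton. We say that $x$ \emph{fits} $B\subseteq Q$ iff $R_x\subseteq B$
and $B$ includes no member of $\cN_x$.

Take two new atoms $a,w$ and let $\cL=Q\cup\Gamma\cup\{a,w\}$. Let $K$
consist of the following rules, where in~(\ref{K4}) we use a fixed
enumeration $q_1,\dots,q_\ell$ of $R_x$:
\begin{gather}
a\NI Q,\qquad w\NI Q\cup\{a\},\qquad R_z\NI Q\cup\{z\},\label{K1}\\
\{x,y\}\NI\cL\qquad(x,y\in\Gamma,\ x\neq y),\label{K2}\\
\{x\}\cup R_x\cup N\NI\cL\qquad(x\in\Gamma,\ N\in\cN_x),\label{K3}\\
\{x,q_1,\dots,q_{j-1}\}\NI(Q-\{q_j\})\cup\{a\}\qquad
(x\in\Gamma,\ 1\le j\le\ell).\label{K4}
\end{gather}
The question will always be whether $a\NI z$ is entailed. In view
of~(\ref{K1}), this asks for one instance of transitivity. A
\emph{countermodel} is an operation on $\cL$ that satisfies $K$ and has
$z\notin\cC(a)$.

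\begin{lemma}
\label{le:sound}
Let $\cC$ be a coherent countermodel and $B\subseteq Q$. Then
$\cC(B)=B^+\cup\{x\}$, where $B\subseteq B^+\subseteq Q$ and $x\in\Gamma$
fits both $B$ and $B^+$.
\end{lemma}

\begin{proof}
The theory $T=\cC(a)$ includes $Q$ and omits $z$. By~(\ref{K1}) and
Cumulativity, $z\in\cC(R_z)=\cC(Q)$. If we had $\cC(B)\subseteq T$,
Confinement would give $\cC(Q)\subseteq T$. So $\cC(B)\not\subseteq T$.

It follows that $a\notin\cC(B)$, since otherwise Lemma~\ref{le:rec} gives
$\cC(B)=T$. In particular $\cC(B)$ is consistent. Also $w\notin\cC(B)$,
since otherwise $\cC(B)=\cC(w)$, which contains $a$. Hence $\cC(B)$
contains some $x\in\Gamma$, and by~(\ref{K2}) only one.

Suppose that $R_x\not\subseteq B$, and let $q_j$ be the first element of
$R_x$ outside $B$. The set $A=\{x,q_1,\dots,q_{j-1}\}$ is included in
$\cC(B)$, and $B\cup\{a\}\subseteq\cC(A)$ by~(\ref{K4}). Then
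$a\in\cC(A)=\cC(B)$, which was excluded. So $R_x\subseteq B$.
By~(\ref{K3}), $\cC(B)$ includes no member of $\cN_x$.
\end{proof}

In the converse, $2^Q$ carries the product topology.

\begin{lemma}
\label{le:complete}
Suppose that each $x\in\Gamma$ has a list $\cM_x$ that is a closed subset
of $2^Q$, that $x$ fits every member of $\cM_x$, and that $\cM_z=\{Q\}$.
Let $\lambda:2^Q\to\Gamma$ be admissible, with $\lambda(R_z)=z$ and
$R_{\lambda(B)}\subseteq B$ for all $B$. Then there is a weakly compact
decisive countermodel.
\end{lemma}

\begin{proof}
We use Lemma~\ref{le:lists} with $P=Q\cup\{a\}$ and the labels
$\Gamma\cup\{w\}$. The list of $w$ is $\{P\}$. For $x\in\Gamma$, put the
sets $P-\{q_1\},\dots,P-\{q_\ell\}$, in this order, in front of $\cM_x$.
The result is an antichain, because the members of $\cM_x$ include $R_x$
and omit $a$. Extend $\lambda$ by $\lambda(B)=w$ for $a\in B\subseteq P$.
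For $B\subseteq Q$ and $x=\lambda(B)$, none of the new members of the list
of $x$ includes $B$, since $R_x\subseteq B$. So $\lambda$ is still
admissible, and we obtain a decisive operation $\cC$.

We have $\cC(a)=\cC(w)=P\cup\{w\}$ and $\cC(R_z)=Q\cup\{z\}$. This
gives~(\ref{K1}) and $z\notin\cC(a)$. The rules~(\ref{K2}) hold by
definition. The rules~(\ref{K3}) hold because no member of the extended
list of $x$ includes $R_x\cup N$. The rules~(\ref{K4}) hold because the
first member that includes $\{q_1,\dots,q_{j-1}\}$ is $P-\{q_j\}$.

Let $A$ be inconsistent. If it contains two labels, they form an
inconsistent set. Otherwise it contains one label $x$, and the open sets
$\{M:q\notin M\}$, for $q\in A\cap P$, cover the extended list of $x$.
This list is compact, so finitely many of these $q$ suffice. Together with
$x$ they form a finite inconsistent subset of $A$.
\end{proof}

We note for later use that the values of this operation at $R_z$ and at the
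sets $A\not\subseteq Q$ are defined from the lists alone, without
$\lambda$. Any operation with these values is a countermodel, since no
others were used in the second paragraph of the proof.

\subsection{Colouring problems}
\label{subsec:col}

Let $I$, the set of \emph{positions}, be $\{0,\dots,n-1\}$ with $n\ge1$, or
$\omega$. The \emph{vertices} are the elements of $U=\{0,1\}^I$. Take atoms
$p(k,i,\varepsilon)$ for $k\in\{0,1,2,3\}$, $i\in I$ and
$\varepsilon\in\{0,1\}$. We call $\{p(k,i,0),p(k,i,1)\}$ the \emph{pair} of
\emph{track} $k$ at position $i$. Let $W$ be the set of atoms of the tracks
$1,2,3$. A vertex $u$ and a triple $\xi=(u_1,u_2,u_3)$ of vertices are
coded by
\[
[u]_k=\{p(k,i,u(i)):i\in I\},\qquad
[\xi]=[u_1]_1\cup[u_2]_2\cup[u_3]_3.
\]

\begin{definition}
A \emph{colouring problem} consists of $I$, a set $\Lambda$ of colours
equal to $\{0,1\}$, $\{0,1,2\}$ or $\omega$, an arity $r\in\{2,3\}$, and a
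finite or countable sequence $\Delta$ of \emph{exemptions}. An exemption
$e$ requires a finite set $R_e\subseteq W$ and forbids a family $\cN_e$ of
finite subsets of $W$. It \emph{applies} to $\xi$ iff it fits $[\xi]$. An
\emph{edge} is a triple to which no exemption applies. A function
$\chi:U\to\Lambda$ is a \emph{proper colouring} iff there is no edge
$(u_1,u_2,u_3)$ with $\chi(u_1)=\dots=\chi(u_r)$.
\end{definition}

Fix a colouring problem. We shall define $Q$ and $\Gamma$, and thereby the
language $\cL$ and the rules $K$ of Section~\ref{subsec:force}. The set $Q$
consists of the atoms $p(k,i,\varepsilon)$ and of the new atoms
\[
H=\{v,t_0,\dots,t_r\}\cup\{s_c:c\in\Lambda\}.
\]
Let $Q_i$ be the set of the eight atoms at position $i$. The \emph{head} of
$B\subseteq Q$ is $B\cap H$, and its $i$th \emph{trace} is $B\cap Q_i$. The
following sets, for $u\in U$, $\xi=(u_1,u_2,u_3)\in U^3$, $c\in\Lambda$ and
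$1\le k\le r$, are called \emph{critical}:
\[
\begin{array}{ll}
V(u)=\{v\}\cup[u]_0, & X(u,c)=\{v,s_c,t_0\}\cup[u]_0\cup W,\\[3pt]
S(\xi,c)=\{s_c\}\cup[\xi],\qquad &
Y(\xi,c,k)=\{v,s_c,t_k\}\cup[u_k]_0\cup[\xi].
\end{array}
\]

The intention is the following. At $V(u)$ the operation chooses a colour
$c$ for $u$, and this commits it on the interval $[V(u),X(u,c)]$. At
$S(\xi,c)$, for an edge $\xi$, it chooses a vertex $u_k$ that is supposed
not to have colour $c$, and this commits it on $[S(\xi,c),Y(\xi,c,k)]$. Two
such intervals meet exactly when the two choices contradict each other.

The labels that express these choices are the following, for $c\in\Lambda$.
\begin{itemize}
\item The label $x_c$ requires $\{v\}$. It forbids each atom of
$H-\{v,s_c,t_0\}$ and each pair of track $0$.
\item For $1\le k\le r$, the label $y_{c,k}$ requires $\{s_c\}$. It forbids
each atom of $H-\{v,s_c,t_k\}$, each pair of the tracks $1,2,3$, and each
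set $\{p(k,i,\varepsilon),p(0,i,1-\varepsilon)\}$.
\item For each exemption $e$, the label $e_c$ requires $R_e\cup\{s_c\}$. It
forbids $v$ and the members of $\cN_e$.
\end{itemize}

By Lemma~\ref{le:sound}, the sets that are not critical need labels too. We
must supply them without giving new options to the critical sets. For a
head $h$, let $\cT_{h,i}$ be the family of the $i$th traces of the critical
sets with head $h$. The head of a critical set determines which of the four
forms it has, as well as $c$ and $k$ where they occur. Its $i$th trace then
depends only on the $i$th bits of $u$ or $\xi$. Hence the members of
$\cT_{h,i}$ all have the same size, and
\[
\text{a set with head $h$ is critical iff, for every $i$, its $i$th trace
is in $\cT_{h,i}$.}
\]
We give each non-critical set $B$ a \emph{type}, and the types are the
remaining labels.
\begin{itemize}
\item If $B$ contains at least two of the atoms $s_c$, its type is $(c,d)$,
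where $c<d$ are the two smallest colours with $s_c,s_d\in B$. This label
requires $\{s_c,s_d\}$ and forbids nothing. The distinguished label $z$ is
$(0,1)$.
\item Otherwise its type is $(h,i,\tau,\alpha,\beta)$. Here $h$ is the head
of $B$, $i$ is the first position at which the trace of $B$ is outside
$\cT_{h,i}$, and $\tau$ is that trace. Further, $\alpha$ is the first pair
of track $0$ that is disjoint from $B$, or ``none'' if there is no such
pair, and $\beta$ is defined in the same way for the pairs in $W$, ordered
by position and then by track. \emph{If $I$ is finite, $\alpha$ and $\beta$
record only ``some'' or ``none''.} This label requires $h\cup\tau$ and
forbids every other atom of $H\cup Q_i$.
\end{itemize}
We put in $\Gamma$ all tuples of these two shapes, with $h$ containing at
most one $s_c$ and $\tau\notin\cT_{h,i}$, whether or not they are the type
of a set. If $I$, $\Lambda$ and $\Delta$ are finite, then
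\begin{equation}
\label{eq:size}
|\cL|=O(n+|\Delta|),
\end{equation}
and $K$ can be written in time polynomial in $n$ and the length of the
description of $\Delta$.

\begin{lemma}
\label{le:types}
\begin{enumerate}
\item A type fits every set of that type, and no critical set.
\item If $B\subseteq B'$ have the same type, so does every $D\in[B,B']$.
\item There are finitely many maximal sets of a given type, and every set
of that type is included in one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from the definitions, since a critical set contains
at most one $s_c$ and has no trace outside $\cT_{h,i}$.

A set has type $(c,d)$ iff it lies between $\{s_c,s_d\}$ and
$Q-\{s_j:j<d,\ j\neq c\}$. This proves the other two claims for such types.

Consider a type $(h,i,\tau,\alpha,\beta)$. For $j<i$, the $j$th traces of
$B$ and $B'$ are comparable and of the same size, hence equal. So $D$
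agrees with $B$ on $H$ and on $Q_j$ for all $j\le i$. Moreover $D$ meets
every pair that $B$ meets, and misses every pair that $B'$ misses. Thus $D$
has the same type. If $I$ is finite, the type has finitely many sets. If
$I=\omega$, choose a position $i'$ beyond $i$ and beyond the pairs named by
$\alpha$ and $\beta$. Adding $\bigcup_{j\ge i'}Q_j$ to a set of the type
preserves its type, and only finitely many sets with head $h$ include this
union.
\end{proof}

\subsection{The correspondence}

\begin{theorem}
\label{the:main}
For any colouring problem, and the associated $\cL$ and $K$, the following
are equivalent:
\begin{enumerate}
\item \label{it:col} there is a proper colouring,
\item \label{it:dec} there is a weakly compact decisive countermodel,
\item \label{it:coh} there is a coherent countermodel.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:dec}, \ref{it:dec} implies~\ref{it:coh}.

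We show that~\ref{it:coh} implies~\ref{it:col}. No type fits a critical
set. Inspection of the other labels shows that
\begin{itemize}
\item only the labels $x_c$, $c\in\Lambda$, fit $V(u)$, and only $x_c$ fits
$X(u,c)$;
\item if $\xi$ is an edge, only $y_{c,1},\dots,y_{c,r}$ fit $S(\xi,c)$, and
only $y_{c,k}$ fits $Y(\xi,c,k)$;
\item a superset of $V(u)$ that $x_c$ fits is included in $X(u,c)$, and a
superset of $S(\xi,c)$ that $y_{c,k}$ fits is included in $Y(\xi,c,k)$.
\end{itemize}
Let $\cC$ be a coherent countermodel. Lemma~\ref{le:sound} now gives, for
every vertex $u$ and edge $\xi$,
\[
\cC(X(u,c))=X(u,c)\cup\{x_c\},\qquad
\cC(Y(\xi,c,k))=Y(\xi,c,k)\cup\{y_{c,k}\},
\]
so that these sets are theories. It also gives, for each $u$, a colour
$\chi(u)$ such that $\cC(V(u))\subseteq X(u,\chi(u))\cup\{x_{\chi(u)}\}$.

Suppose that an edge $\xi$ has $\chi(u_1)=\dots=\chi(u_r)=c$. By the same
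lemma there is $k\le r$ such that
\[
\cC(S(\xi,c))\subseteq T_1=Y(\xi,c,k)\cup\{y_{c,k}\},\qquad
\cC(V(u_k))\subseteq T_2=X(u_k,c)\cup\{x_c\}.
\]
The set $D=S(\xi,c)\cup V(u_k)$ is included in both theories. Two
applications of Confinement give $\cC(D)\subseteq T_1\cap T_2\subseteq Q$,
contrary to Lemma~\ref{le:sound}. So $\chi$ is proper.

We show that~\ref{it:col} implies~\ref{it:dec}, by means of
Lemma~\ref{le:complete}. The list of $x_c$ consists of all the sets
$X(u,c)$, and that of $y_{c,k}$ of all the sets $Y(\xi,c,k)$. The list of
$e_c$ consists of the sets $S(\xi,c)$ such that $e$ applies to $\xi$. The
list of a type consists of the maximal sets of that type, so that
$\cM_z=\{Q\}$. Well-order the lists in any way. Each is an antichain of
sets that its label fits. Each is finite or a continuous image of a closed
subset of $U$ or $U^3$, and hence closed. The lists do not depend on a
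colouring.

Let $\chi$ be proper. For an edge $\xi$ and a colour $c$, let $k(\xi,c)$ be
the least $k\le r$ with $\chi(u_k)\neq c$. The \emph{selected intervals}
are
\[
\begin{array}{lll}
{[V(u),X(u,\chi(u))]}, & \text{with label }x_{\chi(u)}, &
 \text{for }u\in U,\\[3pt]
{[S(\xi,c),Y(\xi,c,k(\xi,c))]}, & \text{with label }y_{c,k(\xi,c)}, &
 \text{for edges $\xi$ and }c\in\Lambda.
\end{array}
\]
They are pairwise disjoint. Indeed, a member of an interval of the first
kind determines $u$, and a member of one of the second kind determines
$\xi$ and $c$. If intervals of different kinds met, then, with
$k=k(\xi,c)$, we would have $V(u)\subseteq Y(\xi,c,k)$ and
$s_c\in X(u,\chi(u))$. This means $u=u_k$ and $\chi(u)=c$, contrary to the
choice of $k$.

Define $\lambda(B)$ by cases.
\begin{itemize}
\item[(a)] If $B$ is in a selected interval, $\lambda(B)$ is the label of
that interval.
\item[(b)] Otherwise, if $B$ is critical, it is some $X(u,c)$, some
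$Y(\xi,c,k)$, or some $S(\xi,c)$ where $\xi$ is not an edge. Then
$\lambda(B)$ is, respectively, $x_c$, $y_{c,k}$, or $e_c$ for the first
exemption $e$ that applies to $\xi$.
\item[(c)] Otherwise $\lambda(B)$ is the type of $B$.
\end{itemize}
In each case $R_{\lambda(B)}\subseteq B$. The set $R_z=\{s_0,s_1\}$ falls
under~(c), so $\lambda(R_z)=z$. It remains to show that $\lambda$ is
admissible. Let $x=\lambda(B)$.

In case~(a), the top of the selected interval is the only member of $\cM_x$
that includes $B$, and so $[B,m_x(B)]$ is part of that interval. In
case~(b), $m_x(B)=B$.

In case~(c), Lemma~\ref{le:types} shows that $m_x(B)$ exists and that every
$D\in[B,m_x(B)]$ is a non-critical set of type $x$. We must check that $D$
is in no selected interval. Suppose that $D\in[V(u),X(u,\chi(u))]$. Then
$x=(h,i,\tau,\alpha,\beta)$, where $v\in h$ and $\alpha$ is ``none''. As
$B$ has this type too, it contains $v$ and meets every pair of track~$0$.
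Since $B\subseteq D$, we get $V(u)\subseteq B$. So $B$ is in the same
selected interval, which is impossible in case~(c). If $D$ is in a selected
interval with bottom $S(\xi,c)$, then $s_c\in h$ and $\beta$ is ``none''.
We get $S(\xi,c)\subseteq B\subseteq D$, and the same contradiction.
\end{proof}

We denote by $\cC_\chi$ the countermodel just built from $\chi$.

\section{Lower bounds}
\label{sec:lower}

Call a family $\cF$ \emph{intermediate} iff it contains all weakly compact
decisive operations and only coherent operations. By Lemma~\ref{le:dec},
the coherent operations form an intermediate family, and they still do if
Rational Monotonicity, Weak Compactness or both are imposed.

\subsection{Finite languages}

We use the NEXPTIME-completeness of succinct 3-colourability~\cite{PY}. An
instance is a Boolean circuit with $2m$ inputs and gates of fan-in at most
two. The question is whether $\{0,1\}^m$ can be coloured with three colours
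so that $u$ and $u'$ have different colours whenever the circuit accepts
$(u,u')$.

\begin{theorem}
\label{the:nexp}
Let $\cF$ be intermediate. Given a finite language $\cL$, a set $K$ of
rules and a rule $\rho$, deciding whether $K$ $\cF$-entails $\rho$ over
$\cL$ is coNEXPTIME-hard under polynomial-time many-one reductions. For the
family of coherent operations, with or without Rational Monotonicity, the
problem is coNEXPTIME-complete.
\end{theorem}

\begin{proof}
Given a circuit, let $n$ be the larger of $m$ and the number of its gates.
Take $I=\{0,\dots,n-1\}$, three colours and $r=2$. In a triple
$(u_1,u_2,u_3)$, read the first $m$ bits of $u_1$ and of $u_2$ as the
input, and $u_3(j)$ as the value of gate number $j$. For each gate, and
each incorrect assignment to its arguments and its value, take an exemption
that requires the at most three atoms describing that assignment. Take one
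more exemption, requiring that the output gate have value $0$. These
exemptions forbid nothing.

There is an edge beginning with $u_1,u_2$ iff the circuit accepts their
first $m$ bits. A 3-colouring of $\{0,1\}^m$ gives a proper colouring of
$U$ by ignoring the other bits, and a proper colouring of $U$ gives a
3-colouring of $\{0,1\}^m$ by padding with zeros. By
Theorem~\ref{the:main}, $K$ $\cF$-entails $a\NI z$ iff there is no
3-colouring. Both $\cL$ and $K$ are computed in polynomial time.

For the upper bound, guess the table of an operation on $\cL$. In
exponential time one can check the postulates, the rules of $K$ and the
failure of $\rho$.
\end{proof}

In particular this entailment is not in NP, for otherwise we would have
$\mathrm{coNEXPTIME}\subseteq\mathrm{NP}\subseteq\mathrm{EXPTIME}$ and
hence $\mathrm{NEXPTIME}=\mathrm{NP}$, against the nondeterministic time
hierarchy theorem. So no sound proof system with proofs checkable in
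polynomial time has proofs of polynomial length for all entailments. This
needs no unproved assumption.

\subsection{Intersections}

One might hope to restore closure under intersection by weakening the five
properties, so as to obtain postulates for exactly the intersections of
coherent operations. By a \emph{first-order postulate} we mean a
first-order sentence about the structure $(2^{\cL},\subseteq,\cC)$, with
any number of quantifier alternations. Singletons and the Boolean
operations are definable in this structure. The five properties,
Cumulativity, Confinement and Rational Monotonicity are all first-order
postulates.

\begin{theorem}
\label{the:inter}
\begin{enumerate}
\item Given the full table of an operation on a finite language, deciding
whether it is an intersection of coherent operations is NP-complete. The
same holds for coherent operations with Rational Monotonicity.
\item There is no first-order postulate that, on finite languages, holds
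for every intersection of two decisive operations and holds only for
intersections of coherent operations.
\end{enumerate}
\end{theorem}

The second part shows that, for any intermediate $\cF$, no finite set of
first-order postulates characterizes the intersections of members of $\cF$.
The idea of the proof is that the intersection of the operations $\cC_\chi$
over all renamings of the colours can be written down without knowing
$\chi$.

\begin{proof}
Let $G$ be a graph without loops on $\{0,1\}^n$, and let $\Lambda$ have two
or three colours. Take $r=2$ and a single exemption $e$, which requires
nothing and forbids $[u]_1\cup[u']_2$ for all adjacent $u,u'$. The edges of
this colouring problem are the triples in which $u_1$ and $u_2$ are
adjacent, so its proper colourings are those of $G$. The language depends
only on $n$ and $\Lambda$, and has $O(n)$ atoms by~(\ref{eq:size}). Order
the lists $\cM_x$ lexicographically.

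For $A\subseteq Q$, call a vertex $u$ \emph{relevant} if
$A\in[V(u),X(u,c)]$ for some $c$, and an edge $\xi$ \emph{relevant} if
$A\in[S(\xi,c),Y(\xi,c,k)]$ for some $c$ and $k$. There is at most one
relevant vertex $u$ and at most one relevant edge $\xi$. If both exist,
then $u\in\{u_1,u_2\}$. Let $J(A)$ be $\{u_1,u_2\}$ if there is a relevant
edge, and otherwise the set of relevant vertices. For $A\not\subseteq Q$
let $J(A)=\emptyset$.

The definition of $\cC_\chi(A)$ consults $\chi$ only on $J(A)$, where a
proper colouring is injective. It can be carried out with any injection
$\theta:J(A)\to\Lambda$ in place of $\chi$, whether or not $G$ has a proper
colouring. Let $\cC_G(A)$ be the intersection of the results, over all such
$\theta$. We claim:
\begin{itemize}
\item[(i)] if $G$ has a proper colouring, $\cC_G$ is an intersection of
$|\Lambda|!$ decisive operations;
\item[(ii)] if $\cC_G$ is an intersection of coherent operations, $G$ has a
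proper colouring.
\end{itemize}
For~(i), let $\chi$ be proper. As $\sigma$ ranges over the permutations of
$\Lambda$, the restriction of $\sigma\circ\chi$ to $J(A)$ ranges over all
injections. So $\cC_G=\bigcap_\sigma\cC_{\sigma\circ\chi}$. For~(ii), note
that $J(R_z)=\emptyset$. By the remark after Lemma~\ref{le:complete},
$\cC_G$ is always a countermodel. If it is an intersection of coherent
operations, then all of them satisfy $K$, and one of them does not satisfy
$a\NI z$. Theorem~\ref{the:main} gives a proper colouring.

The table of $\cC_G$ is computed in time $2^{O(n)}$, which is polynomial in
the size of $G$. Any graph can be padded with isolated vertices until their
total number is a power of two. With three colours, (i) and~(ii) therefore
reduce graph 3-colourability, which is NP-complete~\cite{GJS}, to both
problems of the first part. These problems are in NP: for each $A$ and each
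$q\notin\cC(A)$, guess and check the table of an operation of the required
kind that includes $\cC$ pointwise and does not satisfy $A\NI q$.

For the second part take two colours. By~(i) and~(ii), a postulate of the
kind described would hold for $\cC_G$ iff $G$ is bipartite. We turn it into
circuits of constant depth, unbounded fan-in and size $2^{O(n)}$ that read
the adjacency matrix of $G$.

First, each bit of the table of $\cC_G$ has such a circuit. For
$A\subseteq Q$, the value $\cC_G(A)$ depends on $G$ only through whether
the triple $\xi$ with $A\cap W=[\xi]$, if there is one, is an edge. This is
one entry of the matrix. For $A\not\subseteq Q$, it depends on $G$ only if
$A$ contains a label $e_c$. It is then determined by the first member of
the extended list of $e_c$ that includes $A\cap(Q\cup\{a\})$. That list is
a subsequence of a fixed sequence, and the presence of each term depends on
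at most one entry of the matrix. So each bit of $\cC_G(A)$ is a disjunction
of $2^{O(n)}$ conjunctions of entries and negated entries.

Second, a fixed postulate is evaluated from the table by such a circuit.
Remove nested occurrences of $\cC$ by introducing variables, replace each
quantifier by a gate of fan-in $2^{|\cL|}$, and replace each formula
$\cC(A)=B$ by a conjunction of $|\cL|$ literals.

Bipartiteness would thus have circuits of constant depth and polynomial
size. Given bits $b_0,\dots,b_{m-1}$, with $m=2^{n-1}\ge4$, take vertices
$g_j,g'_j$, indexed modulo $m$. Join $g_j$ to $g_{j+1}$ directly if
$b_j=1$, and through $g'_j$ if $b_j=0$. This graph is bipartite iff
$\sum_jb_j$ is even. But parity has no circuits of constant depth and
polynomial size~\cite{FSS}.
\end{proof}

\subsection{A countable language}

\begin{theorem}
\label{the:ch}
There are a countable language $\cL$, a decidable set $K$ of rules and
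atoms $a,z$ for which the following is provable in ZFC. For every
intermediate family $\cF$, the set $K$ $\cF$-entails $a\NI z$ over $\cL$
iff $2^{\aleph_0}>\aleph_1$.
\end{theorem}

\begin{proof}
Take $I=\Lambda=\omega$ and $r=3$. Let $Z=\{0,1\}^\omega$, and view a
vertex as a point of the plane $Z\times Z$, the even positions giving its
first coordinate and the odd positions its second. Take the following
exemptions:
\begin{itemize}
\item for each even $i$ and each $\varepsilon$, one that only requires
$\{p(1,i,\varepsilon),p(2,i,1-\varepsilon)\}$;
\item for each odd $i$ and each $\varepsilon$, one that only requires
$\{p(1,i,\varepsilon),p(3,i,1-\varepsilon)\}$;
\item for $k=2,3$, one that requires nothing and forbids all the sets
$\{p(1,i,\varepsilon),p(k,i,1-\varepsilon)\}$. It applies iff $u_1=u_k$.
\end{itemize}
With a natural numbering of the atoms, the associated $K$ is decidable. A
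triple is an edge iff $u_2\neq u_1$ is on the vertical line through $u_1$
and $u_3\neq u_1$ is on the horizontal line through $u_1$. So a colouring
is proper iff every point is the only one of its colour on its vertical
line or the only one of its colour on its horizontal line. By
Theorem~\ref{the:main}, it suffices to show that such a colouring exists
iff $|Z|=\aleph_1$. The argument is Sierpi\'nski's~\cite{Sie}.

If $|Z|=\aleph_1$, identify $Z$ with $\omega_1$ and choose injections
$g_\nu:\nu+1\to\omega$. Give $(\mu,\nu)$ the colour $2g_\nu(\mu)$ if
$\mu\le\nu$, and $2g_\mu(\nu)+1$ otherwise. A point of even colour is then
alone in its colour on its horizontal line, and a point of odd colour on
its vertical line.

Suppose that $|Z|>\aleph_1$ and that a proper colouring is given. Take
$Z_0\subseteq Z$ of size $\aleph_1$. On each vertical line only countably
many points are alone in their colour. Hence there is $\nu\in Z$ such that
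no point $(\mu,\nu)$ with $\mu\in Z_0$ is alone in its colour on its
vertical line. These $\aleph_1$ points are then alone in their colours on
their common horizontal line. This is impossible with countably many
colours.
\end{proof}

If ZFC is consistent, it therefore neither proves nor refutes this
entailment, although every rule involved has finitely many premises.

\section{Unused atoms}
\label{sec:unused}

In Lemma~\ref{le:sound} the operation must find an atom outside $\cC(a)$,
and the rules control all the atoms it could find. If enough atoms escape
the rules, the last two of the five properties contribute nothing to
entailment.

\begin{theorem}
\label{the:unused}
Let $K$ be a finite set of rules, $\rho$ a rule, and $P$ the set of atoms
that occur in them. Suppose that $\cL-P$ has at least $|K|+|P|+2$ elements,
and let $\cF$ contain all decisive operations and only cumulative ones.
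Then whether $K$ $\cF$-entails $\rho$ over $\cL$ does not depend on $\cF$
or on $\cL$, and is decidable in time polynomial in the length of $K$ and
$\rho$.
\end{theorem}

\begin{proof}
Let $\rho$ be $A_0\NI q_0$ and let $K$ consist of $A_i\NI q_i$,
$1\le i\le|K|$. Start with $T_0=A_0$ and $T_i=A_i\cup\{q_i\}$ for $i\ge1$.
As long as there are $i,j$ with $A_i\subseteq T_j$, $A_j\subseteq T_i$ and
$T_i\neq T_j$, replace both $T_i$ and $T_j$ by their union. This stops
within $(|K|+1)|P|$ steps. By Lemma~\ref{le:rec}, every cumulative $\cC$
that satisfies $K$ has $T_i\subseteq\cC(A_i)$ at every step. So $\rho$ is
entailed if $q_0\in T_0$ at the end.

Suppose that $q_0\notin T_0$ at the end. We apply Lemma~\ref{le:lists} with
$\Gamma=\cL-P$. For each distinct set $T$ among the $T_i$, take a label
with list $\{T\}$. For each $k\le|P|$, take another label whose list
consists of the $k$-element subsets of $P$. The remaining labels have empty
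lists. If $B\in[A_i,T_i]$, let $\lambda(B)$ be the label of $T_i$. This is
unambiguous, because $T_i=T_j$ whenever $[A_i,T_i]$ and $[A_j,T_j]$ meet.
For any other $B\subseteq P$, let $\lambda(B)$ be the label of $|B|$. This
function is admissible, and the resulting decisive operation has
$P\cap\cC(A_i)=T_i$ for all $i$. It satisfies $K$ and not $\rho$.
\end{proof}

\section{Comparison with previous work}
\label{sec:previous}

With the classical connectives and Weak Compactness, coherent operations
induce on single formulas exactly the preferential relations of Kraus,
Lehmann and Magidor~\cite{KLM}; see Theorems~8 and~9 of~\cite{Leh}.
Preferential entailment is coNP-complete~\cite{LM}, and decidable in
polynomial time for Horn rules (see~\cite{EL}). The other forms of
propositional conditional entailment classified by Eiter and
Lukasiewicz~\cite{EL} also lie in the polynomial hierarchy.
Theorem~\ref{the:nexp} shows that removing the connectives, while keeping
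the five properties, makes entailment provably harder than preferential
entailment. We know of no earlier lower bound for this problem, and of no
earlier correction of the two statements discussed in
Section~\ref{sec:examples}.

The closest earlier work is that of Gabbay and Schlechta~\cite{GS}. They
showed that Cumulativity splits into infinitely many conditions when the
definable sets are not closed under finite unions. The absence of unions is
the source of our examples too, but their results concern representation by
smooth preferential structures and do not give complexity bounds. The cycle
of Example~\ref{ex:loop} is the kind of failure of Loop studied
in~\cite{KLM}, with one atom added to obtain coherence.
Lehmann~\cite{LehQ} proved conservative extension by conjunction and
negation for cumulative operations. That result is not affected by
Example~\ref{ex:loop}.

Theorem~\ref{the:inter} belongs with Schlechta's non-characterizability
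results for infinite languages~\cite{Sch}, and with those of Tur\'an and
Yaggie~\cite{TY} for belief revision on finite languages. The latter
brought finite model theory to such questions. They treat postulates that
are universally quantified over formulas, whereas we allow any quantifier
prefix.

Several ingredients are borrowed. After complementing their values,
cumulative operations on finite sets are the violator spaces of G\"artner,
Matou\v{s}ek, R\"ust and \v{S}kovro\v{n}~\cite{GMRS}. The link between
violator spaces and partitions of a cube into intervals~\cite{BG} lies
behind Lemma~\ref{le:lists}. The colouring problem of
Theorem~\ref{the:ch} is a form of Sierpi\'nski's theorem~\cite{Sie}, and
the axis-parallel version of a result of Erd\H{o}s and Komj\'ath on right
triangles~\cite{EK}. What is new is the translation of
Section~\ref{sec:constr} and its consequences.

\section{Conclusion}
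\label{sec:conc}

On a specified set of atoms, Conditional and Threshold Monotonicity allow
rules with atomic conclusions to force a choice at every set of
assumptions in a large family, and to constrain these choices jointly. For
finite languages, entailment then has exactly the complexity of the naive
method of guessing a whole operation. The closure of the family under
intersection cannot be described by finitely many first-order postulates.

Some questions remain. Our countermodels violate Loop, since the sets
$\{a\}$, $R_z$ and $\{z\}$ form a cycle with different consequences. We do
not know the complexity of entailment for coherent operations that satisfy
Loop. Nor do we know it when only one of Conditional and Threshold
Monotonicity is assumed. Finally, Theorems~\ref{the:nexp}
and~\ref{the:unused} leave open how the complexity falls as the number of
unused atoms grows from zero to linear.

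\end{document}
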